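\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Minimax Mean Estimation with User-Level Privacy\\ for Arbitrary User Contributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the least worst-case error with which a sample mean can be released under user-level $\eps$-differential privacy, when users hold different, publicly known numbers of samples. The total error, bias plus mean noise magnitude, has previously been minimized within families of clipping rules followed by Laplace noise. We minimize it over all mechanisms. For scalar samples, we give a closed form that improves on the earlier optima and is within a factor $\min\{\cosh(\eps/2),3\}$ of the minimax value. We then show that the minimax mean absolute error is attained to any prescribed relative accuracy, for small $\eps$, using a number of one-bit pseudo-users that depends only on that accuracy. Finally, for samples in a $d$-dimensional Euclidean ball and subexponentially many users, we find the minimax total error up to a factor $1+o(1)$ as $d\to\infty$, among mechanisms whose expected output is continuous in the data. Every bound is uniform over the users' sample counts.
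\end{abstract}

\section{Introduction}

Data published about a population can expose the individuals in it \cite{narayanan}, and differential privacy (DP) \cite{dwork} is the standard protection against this. When an individual supplies many records, as a bus does in a traffic dataset, all of them must be protected together. This is user-level DP \cite{levy}. A few prolific users can then force a large amount of noise, so their influence is usually limited, by clipping \cite{amin} or by reweighting \cite{epasto}, at the price of a bias.

Rameshwar et al.\ \cite{source} analyzed this trade-off for the sample mean on worst-case datasets. Suppose that user $\ell$ holds $m_\ell$ samples in $[0,U]$, with $m_1\ge\dots\ge m_L$. Their algorithm keeps at most $m$ samples per user, packs them into pseudo-users as in \cite{george}, and adds Laplace noise. With fully packed pseudo-users, they showed that the best $m$ gives the worst-case total error
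\begin{equation}\label{eq:source}
E^{(\eps)}=\min_{m_L\le m\le m_1}\left\{U\Big(1-\frac{\sum_\ell\min\{m_\ell,m\}}{\sum_\ell m_\ell}\Big)+\frac{Um}{\eps\sum_\ell\min\{m_\ell,m\}}\right\}.
\end{equation}
Rameshwar and Tandon \cite{rt}, in the work closest to ours, optimized over all rules that project each sample onto an interval of its own, again with Laplace noise. They also considered $\ell_1$-bounded vectors. Let $W(k)$ be the fraction of samples held by the $k$ largest users, interpolated linearly in $k$. In this notation their scalar optimum is $\frac U2W(2/\eps)$. Neither work gives a lower bound outside its family of algorithms.

In this paper, we allow every estimator and every kind of noise, including noise that depends on the data. The minimax total error $E^\star$ then satisfies (Theorem \ref{thm:scalar})
\begin{equation}\label{eq:chain}
\frac U2W\Big(\frac{2}{\sinh\eps}\Big)\le E^\star\le\frac U2W\Big(\frac1{\sinh(\eps/2)}\Big)\le\frac U2W\Big(\frac2\eps\Big)\le E^{(\eps)}.
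\end{equation}
The two bounds on $E^\star$ differ by a factor of at most $\cosh(\eps/2)$, which is below $1.04$ at $\eps=0.5$ and below $1.13$ at $\eps=1$. The upper bound combines the centering used in \cite{rt} with staircase noise \cite{gv}, so the contribution here is the converse.

Next, we consider the mean absolute error, which the total error only bounds from above. The same closed form gives its minimax value within a factor $4$ for all $\eps$. For small $\eps$ we remove this factor, with a pseudo-user algorithm that comes arbitrarily close to the best of all mechanisms (Theorem \ref{thm:mae}).

We then let the samples lie in a Euclidean ball of diameter $U$ in $\mathbb R^d$. Suppose that $\eps\le d$ and $\ln L=o(d)$. Among mechanisms with continuous expected output, the minimax total error is asymptotic to
\begin{equation}\label{eq:phid}
\Phi_d:=\frac U2\,\min_{s\ge0}\Big\{s+\max_{0\le k\le L}\big(W(k)-s\sqrt{e^{2k\eps/d}-1}\big)\Big\},
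\end{equation}
where $k$ ranges over integers (Theorems \ref{thm:lower} and \ref{thm:upper}). This holds for all sample counts, including those for which the optimal bias is a constant fraction of the error. The matching algorithm limits each user according to that user's rank.

Other optimality results concern different models. Cummings et al.\ \cite{cummings} treat unequal sample counts for randomly drawn data. Kulesza, Suresh and Wang \cite{ksw} obtain sharp scalar constants for large datasets with one sample per user. Lower bounds for private estimators with little or no bias appear in \cite{kamath,nt}. Hardt and Talwar \cite{ht} introduced the volume arguments that underlie our vector converse.

Section \ref{sec:prelim} sets up the problem. Section \ref{sec:alg} describes two algorithms for scalar samples, and Section \ref{sec:scalar} compares them with all mechanisms. Sections \ref{sec:lower} and \ref{sec:upper} give the converse and the algorithm for vectors, and Section \ref{sec:conc} lists what remains open.

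\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
We write $c^+=\max\{c,0\}$, $\Pi_I$ for projection onto an interval $I$, and $\mathrm{Lap}(c)$ for a Laplace variable of scale $c$. The norm $\|\cdot\|$ is Euclidean, and $\B$ is its closed unit ball. The constant $C$ and those implicit in $O(\cdot)$ are absolute.

\subsection{Problem Formulation}
The counts $m_1\ge\dots\ge m_L$ are public. Samples lie in $[0,U]$ if $d=1$, and in $\frac U2\B$ if $d\ge2$. Let $x_\ell$ be the average of the samples of user $\ell$, and let $w_\ell=m_\ell/\sum_im_i$. The sample mean is
\[
f(x)=\sum_\ell w_\ell x_\ell .
\]
For $\ell>L$ we put $w_\ell=0$ and $x_\ell=0$. The function $W(\kappa)=\int_0^\kappa w_{\lceil t\rceil}\,dt$ is concave and non-decreasing with $W(0)=0$, so $W(c\kappa)\le cW(\kappa)$ for $c\ge1$. For integers $k$ we write $W_k=W(k)$. For $\kappa>0$ and $T\ge0$,
\begin{equation}\label{eq:W}
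\sum_\ell(w_\ell-T)^+=\max_{k\ge0}(W_k-kT),\qquad
W(\kappa)\le\kappa T+\sum_\ell(w_\ell-T)^+ .
\end{equation}
The inequality follows by integrating $w_{\lceil t\rceil}\le T+(w_{\lceil t\rceil}-T)^+$, and it is an equality at $T=w_{\lceil\kappa\rceil}$.

\begin{definition}
The worst-case bias and noise of a mechanism $M$ are
\[
b(M)=\sup_x\|\E M(x)-f(x)\|,\qquad s(M)=\sup_x\E\|M(x)-\E M(x)\|.
\]
Its \emph{total error} is $E(M)=b(M)+s(M)$, and its \emph{mean absolute error} is $R(M)=\sup_x\E\|M(x)-f(x)\|$. Both are infinite if some output is not integrable.
\end{definition}

When the noise does not depend on the data, $E(M)$ is the scalar criterion of \cite{source,rt}. We always have $R(M)\le E(M)$.

\subsection{User-Level Differential Privacy}
\begin{definition}
A mechanism $M$ is (user-level) $\eps$-DP if $\Pr[M(x)\in Y]\le e^\eps\Pr[M(x')\in Y]$ for all measurable $Y$ and all datasets $x,x'$ that differ in the data of one user.
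\end{definition}

Let $E^\star$ and $R^\star$ be the infima of $E(M)$ and $R(M)$ over all $\eps$-DP mechanisms. Nothing is lost by letting $M$ see only the user averages: a general mechanism can be restricted to datasets in which each user's samples coincide, and this increases neither error.

If $x$ and $x'$ differ in at most $k$ users, then for every measurable $\phi\ge0$,
\begin{equation}\label{eq:group}
\E\phi(M(x))\le e^{k\eps}\,\E\phi(M(x')).
\end{equation}
From now on, $\kappa:=1/\sinh(\eps/2)$. We use the following result.

\begin{theorem}[Geng and Viswanath \cite{gv}]\label{thm:gv}
Among real random variables $Z$ with $\Pr[Z\in Y]\le e^\eps\Pr[Z+t\in Y]$ for all measurable $Y$ and all $|t|\le\Delta$, the least value of $\E|Z|$ is $\kappa\Delta/2$. It is attained by a symmetric law, the staircase distribution.
\end{theorem}

\section{Algorithms}\label{sec:alg}
Both algorithms in this section are for $d=1$.

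\subsection{\textsc{Capped-Staircase}}
Let $T=w_{\lceil\kappa\rceil}$, and let $Z$ be staircase noise with $\Delta=UT$. The algorithm releases
\[
\frac U2+\sum_\ell\min\{w_\ell,T\}\Big(x_\ell-\frac U2\Big)+Z .
\]
One user moves the sum by at most $UT$, so the release is $\eps$-DP. Its bias is $\frac U2\sum_\ell(w_\ell-T)^+$ and its noise is $\frac U2\kappa T$. By \eqref{eq:W}, its total error is
\[
\Phi_1:=\frac U2W(\kappa).
\]

\subsection{\textsc{One-Bit}}
This algorithm represents the dataset by a bounded number of pseudo-users, each holding one bit, and runs an optimal mechanism on these bits. It draws on three known devices: optimizing a finite mechanism by linear programming \cite{grs,gs}, amplifying privacy by sampling \cite{klnrs}, and centering at a rough private estimate \cite{levy}.

Rescale so that $U=1$. Fix an integer $h\ge2$, assume that $\eps\le h^{-7}$, and set
\[
\eps_0=h^{-6},\qquad J=3h^{11},\qquad n=\Big\lceil\frac{e^{\eps_0}-1}{(1-1/h)\eps}\Big\rceil .
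\]
Then $\eps_0\le n\eps\le3\eps_0$. For $j\le J$, pseudo-user $j$ consists of users $n(j-1)+1,\dots,nj$ and has weight $v_j=W_{nj}-W_{n(j-1)}$. Let $V=W_{nJ}$.

Consider randomized maps $K$ from $\{0,1\}^J$ to the grid $\{0,\eps_0V,2\eps_0V,\dots,V\}$ that are $\eps_0$-DP with respect to flipping one bit. Choose one that attains
\begin{equation}\label{eq:lp}
\Lambda:=\min_K\max_{\omega\in\{0,1\}^J}\E|K(\omega)-\ip v\omega| .
\end{equation}
This is a linear program in the transition probabilities, and its numbers of variables and constraints depend only on $h$. Also choose $i\in\{h^6+2h^8c:c=0,\dots,h^3-1\}$ to minimize $v_i-v_{i+2h^8}$. Both choices use only public information. The data are then processed as follows.
\begin{enumerate}
\item Compute $t=\sum_{\ell>ni}w_\ell x_\ell$, and put
\[
\tilde t=t+\mathrm{Lap}\Big(\frac{hv_i}{n\eps}\Big),\qquad r=\Pi_{[0,2h^8]}\Big(h^8+\frac{t-\tilde t}{v_i}\Big).
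\]
If $v_i=0$, then $t=0$, and we put $\tilde t=r=0$.
\item For $j\le h$, put $p_j=0$. For $h<j\le i$, let $p_j$ be the unweighted average of the $x_\ell$ in pseudo-user $j$. For $i<j\le J$, put $p_j=\Pi_{[0,1]}(r-(j-i-1))$, so that these coordinates encode $r$ in unary.
\item Draw independent bits $\omega_j$ with means $p_j$, and release $K(\omega)+\tilde t-h^8v_i$.
\end{enumerate}

\begin{lemma}
\textsc{One-Bit} is $\eps$-DP.
\end{lemma}
\begin{proof}
Since $w_\ell\le v_i/n$ for $\ell>ni$, the value $\tilde t$ is $(\eps/h)$-DP. Given $\tilde t$, one user changes $p$ by at most $1/n$ in $\ell_1$ norm. For a set $Y$, the function $F(p)=\Pr[K(\omega)\in Y]$ is multilinear, and its values at $p_j=0$ and $p_j=1$ are within a factor $e^{\eps_0}$. Hence $|\partial_jF|\le(e^{\eps_0}-1)F$. The privacy loss of $K(\omega)$ given $\tilde t$ is therefore at most $(e^{\eps_0}-1)/n\le(1-1/h)\eps$. The two losses add up to at most $\eps$.
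\end{proof}

\section{On Minimax Error Bounds for General Mechanisms}\label{sec:scalar}

Throughout this section $d=1$. We begin by showing that the noise of any private mechanism limits the sensitivity of its mean.

\begin{lemma}\label{lem:sens}
If $M$ is $\eps$-DP and $x,x'$ differ in one user, then $|\E M(x')-\E M(x)|\le s(M)\sinh\eps$.
\end{lemma}
\begin{proof}
Let $\mu=\E M(x)$. The quantities $\E(M(x)-\mu)^+$ and $\E(\mu-M(x))^+$ have a common value $c\le s(M)/2$. By \eqref{eq:group},
\[
\E M(x')-\mu=\E(M(x')-\mu)^+-\E(\mu-M(x'))^+\le(e^\eps-e^{-\eps})c .
\]
Exchanging $x$ and $x'$ gives the other direction.
\end{proof}

\begin{theorem}\label{thm:scalar}
For all sample counts and all $\eps>0$, the inequalities \eqref{eq:chain} hold. Moreover:
\begin{enumerate}
\item[(i)] $\Phi_1/\min\{\cosh(\eps/2),3\}\le E^\star\le\Phi_1$.
\item[(ii)] $\Phi_1$ is exactly the least total error of an $\eps$-DP mechanism $g(x)+Z$ with $g$ continuous and the law of $Z$ independent of $x$.
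\item[(iii)] $\Phi_1/4\le R^\star\le\Phi_1$.
\end{enumerate}
\end{theorem}
\begin{proof}
\textsc{Capped-Staircase} gives $R^\star\le E^\star\le\Phi_1$. Putting $T=m/\sum_\ell m_\ell$ in \eqref{eq:source} and using \eqref{eq:W}, we get
\[
E^{(\eps)}\ge UW(1/\eps)\ge\tfrac U2W(2/\eps)\ge\Phi_1,
\]
where the last step uses $\kappa<2/\eps$.

For the converse, suppose that one user can move $\E M$ by at most $UT$. Start from $x=0$ and raise the first $k$ users to $U$. This gives $UW_k\le2b(M)+kUT$ for all $k$, so
\begin{equation}\label{eq:bias}
b(M)\ge\frac U2\sum_\ell(w_\ell-T)^+ .
\end{equation}
By Lemma \ref{lem:sens}, we may take $T=s(M)\sinh(\eps)/U$. Then \eqref{eq:W} yields
\[
E(M)\ge\frac U2W\Big(\frac2{\sinh\eps}\Big)=\frac U2W\Big(\frac{\kappa}{\cosh(\eps/2)}\Big)\ge\frac{\Phi_1}{\cosh(\eps/2)} .
\]
This proves \eqref{eq:chain}, and (i) except for the constant $3$.

For (ii), absorb $\E Z$ into $g$, and let $UT$ be the largest change in $g$ caused by one user. By continuity, every shift in $[-UT,UT]$ is caused by one user at some dataset. Theorem \ref{thm:gv} gives $s(M)\ge\frac U2\kappa T$, and \eqref{eq:bias} and \eqref{eq:W} give $E(M)\ge\Phi_1$.

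For (iii), fix any $R>R(M)$. First let $\eps\le\ln4$, and choose an integer $j$ with $u=j\eps\in[\ln2,\ln4]$. Let $x$ have its first $j$ users at $U$ and the others at $0$. It is within $j$ users of a dataset with mean $0$ and of one with mean $UW_{2j}$. By \eqref{eq:group},
\[
UW_{2j}\le\E|M(x)|+\E|M(x)-UW_{2j}|\le2e^uR .
\]
Hence $\Phi_1\le\frac U2W(2j/u)\le e^u\max\{1,1/u\}R\le4R$.

Now let $\eps\ge\ln4$ and $\Delta=Uw_1$. For $\tau\in[0,\Delta]$, let $Y_\tau$ be the output when $w_1x_1=\tau$ and all other users are at $0$. Put $\phi_\tau(y)=(2R-|y-\tau|)^+$. Then $\E\phi_\tau(Y_\tau)\ge R$, so $\E\phi_\tau(Y_0)\ge e^{-\eps}R$. We also have
\[
\int_{2R}^\infty\tau\,\phi_\tau(y)\,d\tau\le4R^2|y| ,
\]
since the integral equals $0$ for $y\le0$, equals $Ry^2+y^3/6$ for $0<y<2R$, and is at most $\int_{\mathbb R}\tau\phi_\tau(y)\,d\tau=4R^2y$ for $y\ge 2R$. Taking $y=Y_0$ and averaging gives $e^{-\eps}R(\Delta^2-4R^2)/2\le4R^3$, which also holds trivially if $\Delta\le2R$. Thus $\Delta^2\le(8z+4)R^2$, where $z=e^\eps$. Since $\Phi_1\le\kappa\Delta/2$,
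\[
(\Phi_1/R)^2\le\frac{z(8z+4)}{(z-1)^2}.
\]
The right side decreases in $z$ and equals $16$ at $z=4$, which proves (iii). It is below $9$ for $z\ge25$, while $\cosh(\eps/2)<3$ for $z\le25$. As $E^\star\ge R^\star$, this completes (i).
\end{proof}

\begin{remark}
The value $\Phi_1$ is strictly below the optima of \cite{source,rt} whenever $L>\kappa$. A relative gap of order $\eps^2$ in (i) cannot be avoided. To see this, take $L$ equal users and choose $\eps$ so that $\kappa=L$, which gives $\Phi_1=U/2$. Round each $x_\ell$ to the nearer of $U/4$ and $3U/4$, average, and add $\frac U{2L}G$, where $\Pr[G=j]\propto e^{-\eps|j|}$ on the integers \cite{grs}. This is $\eps$-DP. Since $\E|G|=1/\sinh\eps$, its total error is $\frac U4(1+1/\cosh(\eps/2))=(1-\eps^2/16+O(\eps^4))\Phi_1$.
\end{remark}

We next remove the factor $4$ in (iii) when $\eps$ is small.

\begin{theorem}\label{thm:mae}
Let $h\ge2$ be an integer and let $\eps\le h^{-7}$. For all sample counts, \textsc{One-Bit} has mean absolute error at most $(1+C/h)R^\star$, and $|U\Lambda-R^\star|\le CR^\star/h$.
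\end{theorem}
\begin{proof}
Take $U=1$ and put $\rho=W(1/\eps)$. Since $\kappa\ge1/\eps$, Theorem \ref{thm:scalar}(iii) gives $\rho\le8R^\star$. Concavity of $W$ gives
\begin{equation}\label{eq:V}
V\le9h^5\rho,\qquad v_i\le v_{h^6}\le n\eps\rho\le3h^{-6}\rho .
\end{equation}

We first bound $\Lambda$. Let $n_0=\lfloor\eps_0/\eps\rfloor\ge h$, so that $1\le n/n_0=1+O(1/h)$. Let $v_j^0$ be the weight of the $j$th consecutive block of $n_0$ users. Then
\[
v_j/n=\int_{j-1}^jw_{\lceil nu\rceil}\,du\le\int_{j-1}^jw_{\lceil n_0u\rceil}\,du=v^0_j/n_0 .
\]
Given $\omega$, assign the value $\omega_jn_0v_j/(nv_j^0)\in[0,1]$ to every user in block $j\le J$, with $0/0=0$, and assign $0$ to all other users. This dataset has mean $(n_0/n)\ip v\omega$. Run any $\eps$-DP mechanism on it, multiply the output by $n/n_0$, project onto $[0,V]$ and round to the grid. By \eqref{eq:group}, the result is feasible for \eqref{eq:lp}. Hence
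\begin{equation}\label{eq:lambda}
\Lambda\le(n/n_0)R^\star+\eps_0V/2\le(1+O(1/h))R^\star .
\end{equation}

We now analyze the algorithm on a fixed $x$. For the analysis, replace $p_j$, for $j\le h$, by the $w$-weighted average of the $x_\ell$ in pseudo-user $j$ (by $0$ if $v_j=0$). Only $h$ bits are affected, so the true error is at most $e^{h\eps_0}$ times the error of this modified run.

Condition on $\tilde t$. The bits are independent and $K$ is $\eps_0$-DP, so observing $K(\omega)$ changes the log-odds of each bit by at most $\eps_0$. Therefore $|\E[\omega_j\mid K(\omega)]-p_j|\le\eps_0/4$. By conditional Jensen's inequality,
\[
\E|K(\omega)-\ip vp|\le\E|K(\omega)-\ip v\omega|+\eps_0V/4\le\Lambda+3\rho/h .
\]
The remaining error, $\ip vp+\tilde t-h^8v_i-f(x)$, is the sum of three terms.
\begin{enumerate}
\item The use of unweighted averages for $h<j\le i$ contributes, in absolute value, at most
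\[
\sum_{j>h}n(w_{n(j-1)+1}-w_{nj+1})=nw_{nh+1}\le W_{nh}/h\le\rho/h .
\]
\item The term $\sum_{j>i}v_jp_j-v_ir$ has absolute value at most $2h^8(v_i-v_{i+2h^8})$. By the choice of $i$ and \eqref{eq:V}, this is at most $2h^8v_{h^6}/h^3\le6\rho/h$.
\item The term $v_ir-h^8v_i-(t-\tilde t)$ vanishes if $v_i=0$. Otherwise its expected absolute value is $ce^{-h^8v_i/c}$, where $c=hv_i/(n\eps)\le h\rho$. Since $h^8v_i/c=h^7n\eps\ge h$, this is at most $he^{-h}\rho\le\rho/h$.
\end{enumerate}
Thus $R^\star\le R(\textsc{One-Bit})\le e^{h\eps_0}(\Lambda+11\rho/h)$. Together with \eqref{eq:lambda} and $\rho\le8R^\star$, this proves both claims.
\end{proof}

\section{On Minimax Error Bounds for Vector-Valued Samples}\label{sec:lower}

In this section and the next, $d\ge2$, and we rescale so that $U=2$. Put
\[
\psi(u)=\sqrt{e^{2u}-1},\qquad u_k=k\eps/d,\qquad\psi_k=\psi(u_k),\qquad\beta(s)=\max_{0\le k\le L}(W_k-s\psi_k),
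\]
so that $\Phi_d=\min_{s\ge0}\{s+\beta(s)\}$. Call $M$ \emph{regular} if $x\mapsto\E M(x)$ is continuous.

The difficulty in the converse is that the bias may point in any direction. We use a fixed point argument to find datasets at which the expected output is prescribed exactly. Topological arguments of a similar kind are used for replicability in \cite{cmy}.

\begin{theorem}\label{thm:lower}
For all sample counts and all $\eps>0$, every regular $\eps$-DP mechanism has $E(M)\ge\Phi_d/(1+d^{-1/2})$. Also, with $\gamma=1/(2\sqrt d)$,
\begin{equation}\label{eq:R}
(1+\gamma)R^\star\ge\max_k\frac{W_k}{\sqrt{1+\psi_k^2}}\ge\frac{\Phi_d}2 .
\end{equation}
\end{theorem}
\begin{proof}
Fix $1\le k\le L$, and let $t=\psi_k$ and $\tau=t/\sqrt{1+t^2}$. For a unit vector $v$, define
\[
\phi_v(y)=\big(\ip yv-t\,\|y-\ip yvv\|\big)^+ .
\]
This vanishes unless $\ip yv>\tau\|y\|$. If $v$ is uniform on the sphere, its coordinate $v_1$ has density proportional to $(1-v_1^2)^{(d-3)/2}$. Therefore
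\[
\E_v\phi_v(y)\le\|y\|\,\E[v_1\mathbf 1\{v_1>\tau\}]=\|y\|(1-\tau^2)^{\frac{d-1}2}\,\E v_1^+\le\gamma\|y\|(1+t^2)^{-\frac{d-1}2}.
\]
For $z\in\B$, let $Y_z$ be the output of $M$ when the first $k$ users hold $z$ and the others hold $0$. Recall that $e^{k\eps}=(1+t^2)^{d/2}$. By averaging over $v$ and applying \eqref{eq:group}, for each $z_0\in\B$ there is a unit vector $v$ with
\begin{equation}\label{eq:cone}
\E\phi_v(Y_z)\le\gamma\sqrt{1+t^2}\;\E\|Y_{z_0}\|\qquad\text{for all }z\in\B .
\end{equation}

Let $M$ be regular, with $b=b(M)$ and $s=s(M)$ finite, and suppose that $b\le W_k$. If $\|y\|\le W_k-b$, then $z\mapsto(y+W_kz-\E Y_z)/W_k$ maps $\B$ continuously into itself. By Brouwer's theorem, $\E Y_z=y$ for some $z$.

Choose $z_0$ with $\E Y_{z_0}=0$, then $v$ as in \eqref{eq:cone}, and then $z$ with $\E Y_z=(W_k-b)v$. We have $\E\|Y_{z_0}\|\le s$. The component of $Y_z$ orthogonal to $v$ is that of $Y_z-\E Y_z$, so $\E\phi_v(Y_z)\ge W_k-b-ts$. Since $\sqrt{1+t^2}\le1+t$, \eqref{eq:cone} gives
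\[
W_k-(1+\gamma)s\psi_k\le b+\gamma s .
\]
This holds trivially if $b>W_k$ or $k=0$. Hence $\Phi_d\le(1+\gamma)s+b+\gamma s\le(1+2\gamma)E(M)$.

For an arbitrary $\eps$-DP mechanism, take $z_0=0$ and $z=v$ in \eqref{eq:cone}. Then $\E\|Y_0\|\le R(M)$, and Cauchy--Schwarz gives $\E\phi_v(Y_v)\ge W_k-\sqrt{1+t^2}R(M)$. This proves the first inequality in \eqref{eq:R}. If $c$ is the maximum there, then $W_k\le c(1+\psi_k)$ for all $k$. So $\beta(c)\le c$ and $\Phi_d\le2c$.
\end{proof}

\begin{remark}
Regularity cannot simply be dropped from the first claim. For $L=1$ and $\eps=d$ we have $\Phi_d=(e^2-1)^{-1/2}>0.39$. By \cite{rogers}, $\B$ is covered by $O(d^{5/2}\,0.37^{-d})=o(e^d)$ balls of radius $0.37$. Report one of their centers at random, giving weight $e^\eps$ to the center nearest $x_1$ and weight $1$ to each other center. This is $\eps$-DP and has total error at most $0.37+o(1)$.
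\end{remark}

\section{The \textsc{Rank-Envelope} Algorithm}\label{sec:upper}

We now match Theorem \ref{thm:lower}, assuming that $\eps\le d$. Let $s$ be the smallest minimizer of $s+\beta(s)$. Let $j$ and $j'$ be the smallest and largest indices that attain $\beta(s)$. The right derivative of the objective at $s$ is $1-\psi_j$, and if $s>0$ its left derivative is $1-\psi_{j'}$. Consequently
\begin{equation}\label{eq:contact}
\psi_j\le1,\qquad\text{and}\qquad\psi_{j'}>1\ \text{ if }s>0 .
\end{equation}

The converse suggests that at noise level $s$, any $k$ users should carry total weight at most $s\psi_k$. We impose this greedily in order of rank:
\[
A_0=0,\qquad A_k=\min\{A_{k-1}+w_k,\;s\psi_k\},\qquad a_k=A_k-A_{k-1}.
\]
This constrains only the first $k$ users. To control every set of $k$ users, we need the new weights to remain sorted. They do, because $\psi$ is concave precisely where $\psi\le1$, and \eqref{eq:contact} confines the clipping to that range.

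\begin{lemma}\label{lem:weights}
We have $0\le a_k\le w_k$, $\sum_k(w_k-a_k)=\beta(s)$, and $a_1\ge a_2\ge\cdots$.
\end{lemma}
\begin{proof}
The first claim follows from the recursion and $A_{k-1}\le s\psi_{k-1}\le s\psi_k$. By induction, $W_k-A_k=\max_{i\le k}(W_i-s\psi_i)$, which gives the second.

If $a_k=w_k$, then $a_{k+1}\le w_{k+1}\le a_k$. Otherwise $A_k=s\psi_k$, and the running maximum above increases strictly at $k$, so $k\le j$ and $\psi_k\le1$. In this case $a_k\ge s(\psi_k-\psi_{k-1})$ and $a_{k+1}\le s(\psi_{k+1}-\psi_k)$. It suffices to prove that $\psi_{k-1}+\psi_{k+1}\le2\psi_k$.

Let $y=\psi_k^2\in(0,1]$ and $c=2(1+y)(\cosh(2\eps/d)-1)\ge0$. Direct expansion gives
\[
\psi_{k-1}^2+\psi_{k+1}^2=2y+c,\qquad\psi_{k-1}^2\psi_{k+1}^2=y^2-c .
\]
Since $\sqrt{y^2-c}\le y-c/(2y)\le y-c/2$, we obtain $(\psi_{k-1}+\psi_{k+1})^2\le4y$.
\end{proof}

If $s=0$, the algorithm outputs $0$. Suppose now that $s>0$ and that
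\[
\eta:=\big(9\ln(dL)/d\big)^{1/4}\le1/10 .
\]
To leave some slack for the privacy analysis, set
\[
\theta=\eta^2,\quad\eps'=(1-\theta)\eps,\quad p=(1+\theta)d,\quad\sigma=\frac s{(1-5\eta)^4},\quad\tilde a_\ell=\min\Big\{a_\ell,\frac{s\eps}{d\eta}\Big\},\quad t_k=\frac1\sigma\sum_{\ell\le k}\tilde a_\ell .
\]

\begin{lemma}\label{lem:slack}
We have $\sqrt{1+t_k^2}+3\theta t_k\le e^{k\eps'/p}$ for all $k\ge0$, and $\sum_\ell(a_\ell-\tilde a_\ell)\le36\eta s$.
\end{lemma}
\begin{proof}
Note that
\begin{equation}\label{eq:elastic}
\frac{u\psi'(u)}{\psi(u)}=\frac u{1-e^{-2u}}\in[u,u+\tfrac12].
\end{equation}
Let $\lambda=1-5\eta\ge1/2$ and $k_1=\lceil2d/\eps\rceil$, so that $2\le u_{k_1}\le3$. For $k\le k_1$, \eqref{eq:elastic} gives $t_k\le\lambda^4\psi(u_k)\le\psi(\lambda u_k)$. The bound $t_k\le\psi(\lambda u_k)$ extends to $k>k_1$, because $t_k/k$ is non-increasing, $\lambda u_{k_1}\ge1$, and $\psi(u)/u$ increases for $u\ge1$. Also $t_k\le u_k/\eta$. Hence
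\[
\sqrt{1+t_k^2}+3\theta t_k\le e^{\lambda u_k}+3\eta u_k\le e^{(1-2\eta)u_k}\le e^{k\eps'/p}.
\]

As in \eqref{eq:W}, $\sum_\ell(a_\ell-\tilde a_\ell)=\max_k(A_k-su_k/\eta)$. For $u\le3$ we have $\psi(u)\le12\sqrt u$. So for $k\le k_1$ the $k$th term is at most $s(12\sqrt{u_k}-u_k/\eta)\le36\eta s$. For $k>k_1$ it is negative, since $A_k\le(k/k_1)A_{k_1}\le9su_k$.
\end{proof}

We can now describe the release. Let $g(x)=\sum_\ell\tilde a_\ell x_\ell$. For $y\in\mathbb R^d$, write $z=y-g(x)$ and $N=\max\{\|z\|,\sigma\}$, and define
\[
q_x(y)=N^{-p}\,\Pi_{[0,1]}\Big(2-\frac{\max_\ell|\ip z{x_\ell}|}{\theta N}\Big),\qquad
\bar q_x(y)=\max_{S\subseteq\{1,\dots,L\}}\ \max_{x'=x\text{ outside }S}e^{-\eps'|S|}q_{x'}(y).
\]
\textsc{Rank-Envelope} draws its output from the density proportional to $\bar q_x$. By compactness, $\bar q_x(y)$ is jointly continuous in $x$ and $y$.

Enforcing privacy through an envelope over datasets is an idea of Borgs et al.\ \cite{borgs}, and the upper envelope used here appears in Fitzsimons \cite{fitz}. Our $q_x$ permits only noise that is nearly orthogonal to every user's data. The next lemma shows that the envelope then adds almost no mass.

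\begin{lemma}\label{lem:env}
\textsc{Rank-Envelope} is $\eps$-DP and regular. For every $x$, its output is $g(x)+Z$, where $\|\E Z\|=O(\theta)\sigma$ and $\E\|Z\|^2\le(1+O(\theta))\sigma^2$.
\end{lemma}
\begin{proof}
We use two classical facts about a uniform unit vector $v$. The first is $\Pr[v_1\ge\theta]\le e^{-d\theta^2/2}$ \cite{ball}. The second is Urysohn's inequality \cite{pisier}: every non-empty compact $H\subset\mathbb R^d$ satisfies $(\vol H/\vol\B)^{1/d}\le\E_v\max_{z\in H}\ip zv$.

Fix $x$. The set $\Omega$ of unit vectors $v$ with $\max_\ell|\ip v{x_\ell}|\le\theta$ is symmetric and has probability at least $1-\delta$, where $\delta=2Le^{-d\theta^2/2}=2L(dL)^{-9/2}$. For $r\ge\sigma$, let
\[
H_r=\{z:\bar q_x(g(x)+z)\ge r^{-p}\},\qquad G_r=\{cv:0\le c\le r,\ v\in\Omega\}.
\]
Taking $S=\emptyset$ shows that $G_r\subseteq H_r$. Since $\bar q_x\le\sigma^{-p}$,
\begin{equation}\label{eq:layers}
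\bar q_x(g(x)+z)=\int_\sigma^\infty pr^{-p-1}\mathbf 1\{z\in H_r\}\,dr .
\end{equation}

Let $z\in H_r$, and let $S$ and $x'$ attain the maximum at $y=g(x)+z$. Put $k=|S|$, $z'=y-g(x')$ and $r'=re^{-k\eps'/p}$. Then $q_{x'}(y)\ge(r')^{-p}$, so $\max\{\|z'\|,\sigma\}\le r'$ and $|\ip{z'}{x'_\ell}|\le2\theta r'$ for all $\ell$. The weights are sorted by Lemma \ref{lem:weights}, so $\sum_{\ell\in S}\tilde a_\ell\le\sigma t_k\le r't_k$. Therefore
\[
\Big\|z+\sum_{\ell\in S}\tilde a_\ell x_\ell\Big\|=\Big\|z'+\sum_{\ell\in S}\tilde a_\ell x'_\ell\Big\|\le r'\sqrt{1+4\theta t_k+t_k^2}\le r'\Big(\sqrt{1+t_k^2}+2\theta t_k\Big).
\]
By Lemma \ref{lem:slack}, it follows that $\ip zv\le r$ for all $v\in\Omega$, and that $\|z\|\le r+r't_k\le2r$. Urysohn's inequality now gives
\begin{equation}\label{eq:vol}
(1-\delta)\vol(r\B)\le\vol G_r\le\vol H_r\le(1+\delta)^d\vol(r\B).
\end{equation}

Let $1+\xi=(1+\delta)^d/(1-\delta)$. The assumption $\eta\le1/10$ forces $d>10^4$, so $\xi\le4d\delta\le1/(dL)$. By \eqref{eq:contact}, $\psi_L>1$, and hence $\eps>1/L$. Since $\theta\ge d^{-1/2}$, we get $\xi\le\theta\min\{\eps,1\}$.

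By \eqref{eq:layers} and \eqref{eq:vol}, the integrals $\int\bar q_x$ are finite, positive, and within a factor $1+\xi$ of one another. If $x$ and $\tilde x$ differ in one user, adding that user to $S$ shows that $\bar q_x\le e^{\eps'}\bar q_{\tilde x}$. The ratio of the normalized densities is thus at most $e^{\eps'}(1+\xi)\le e^\eps$.

The set $G_r$ is symmetric, lies in $r\B$, and has volume proportional to $r^d$. The set $H_r\setminus G_r$ lies in $2r\B$ and has volume at most $\xi\vol G_r$. With $\nu=p-d=\theta d\ge1/\theta$, integrating against \eqref{eq:layers} gives
\[
\|\E Z\|\le2\xi\,\frac{\int_\sigma^\infty r^{-\nu}dr}{\int_\sigma^\infty r^{-\nu-1}dr}=\frac{2\xi\sigma\nu}{\nu-1},\qquad
\E\|Z\|^2\le(1+4\xi)\frac{\sigma^2\nu}{\nu-2}.
\]
Finally, $H_r\subseteq2r\B$ and $\|g(x)\|\le1$ imply that $\bar q_x(y)\le\max\{\sigma,(\|y\|-1)/2\}^{-p}$. Since $p>d+1$, regularity follows by dominated convergence.
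\end{proof}

\begin{theorem}\label{thm:upper}
Let $0<\eps\le d$ and $\eta=(9\ln(dL)/d)^{1/4}$. For all sample counts, the following hold.
\begin{enumerate}
\item[(i)] If $\eta\le1/10$, then \textsc{Rank-Envelope} is a regular $\eps$-DP mechanism with $E(M)\le(1+C\eta)\Phi_d$ and $R(M)\le(\sqrt2+C\eta)R^\star$.
\item[(ii)] For every $d\ge2$ and every $L$, some regular $\eps$-DP mechanism has $E(M)\le6\Phi_d$. Consequently $\Phi_d/3\le R^\star\le E^\star\le6\Phi_d$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) By Lemmas \ref{lem:weights}--\ref{lem:env}, for every $x$,
\[
\|\E M(x)-f(x)\|\le\beta(s)+O(\eta)s,\qquad\E\|M(x)-\E M(x)\|^2\le(1+O(\eta))s^2 .
\]
These bounds also hold if $s=0$, since $\beta(0)=1$. They give the claim about $E(M)$, as well as $R(M)\le(1+O(\eta))\sqrt{\beta(s)^2+s^2}$.

Take $k=j$ if $s\le\beta(s)$, and $k=j'$ otherwise. By \eqref{eq:contact}, the angle between the vectors $(\beta(s),s)$ and $(1,\psi_k)$ is at most $\pi/4$. Their inner product is $W_k$. Hence $\sqrt{\beta(s)^2+s^2}\le\sqrt2\,W_k/\sqrt{1+\psi_k^2}$, and \eqref{eq:R} completes the proof of (i).

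(ii) Cap the weights at $T=w_{\lceil2d/\eps\rceil}$ and add noise with density proportional to $e^{-\eps\|z\|/(2T)}$ \cite{ht}, or no noise if $T=0$. This is regular and $\eps$-DP, and the noise has mean norm $2dT/\eps$. By \eqref{eq:W}, the total error is $W(2d/\eps)$.

Let $k=\lceil d/(2\eps)\rceil$, so that $u_k\in[1/2,1]$ and $\psi_k\ge1$. We have $W_k\le\beta(s)+s\psi_k\le\psi_k\Phi_d$, also when $k>L$. Thus $W(2d/\eps)\le2W_k/u_k\le2\Phi_d\,\psi(u_k)/u_k$. The ratio in \eqref{eq:elastic} is increasing, so $\psi(u)/u$ attains its maximum on $[1/2,1]$ at an endpoint, where it is below $3$. The last assertion follows from \eqref{eq:R}.
\end{proof}

\section{Conclusion}\label{sec:conc}

We extended the worst-case analysis of \cite{source,rt} from clipping with Laplace noise to general mechanisms, for arbitrary sample counts. For scalar samples, the minimax total error and the minimax mean absolute error are both determined up to a factor $1+o(1)$ as $\eps\to0$, and up to factors $3$ and $4$ for all $\eps$. For vectors, \eqref{eq:phid} is asymptotically the minimax total error of regular mechanisms when $\eps\le d$ and $\ln(dL)=o(d)$.

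We have not found the exact scalar values at a fixed $\eps$, and a factor $\sqrt2$ remains in our bounds on the vector mean absolute error. Of the three algorithms, only \textsc{Capped-Staircase} is practical as stated. The linear program in \textsc{One-Bit} is very large, and we do not know how to sample from \textsc{Rank-Envelope} in polynomial time. Efficient versions of these two would be useful.

\end{document}
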